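\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theta}{\vartheta}

\begin{document}

\title{A Cyclic Shift Proof of the Existence of Nash Equilibria\\
  in Traffic Networks with Multiple Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  \noindent Finitely many populations of drivers share a finite road
  network. Colombo, Giuzzi and Marcellini showed that a Nash
  equilibrium exists whenever the road costs are continuous with values
  in $[0,+\infty]$. We prove this theorem in a few lines, applying
  Brouwer's theorem to a map in which each route hands part of its
  drivers to the next one in a fixed cyclic order. The map involves no
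  normalization, projection, step size or average cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Several \emph{populations} of drivers use the same roads. Each has a
finite list of \emph{routes} from its origin to its destination and its
own way of measuring the \emph{cost} of a road. This cost depends on
how many drivers of each population are on the road, and it may be
infinite, as in a complete jam. Traffic is at a \emph{Nash equilibrium}
when every driver is on a route that is cheapest for that driver's
population, which is Wardrop's first principle~\cite{Wardrop}.

Colombo, Giuzzi and Marcellini~\cite[Theorem~2.7]{CGM} proved that an
equilibrium exists as soon as the road costs are continuous maps into
$[0,+\infty]$. Below we give a simpler proof under the same hypothesis.
Its only non-elementary ingredient is Brouwer's theorem, which is also
the one used in~\cite{CGM}.

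Here is the whole idea. Arrange the routes of each population in a
circle. Each route passes some of its drivers to the next one, and it
passes nobody exactly when it is empty or cheapest. At a fixed point
every route receives as many drivers as it passes on, so the same
amount flows all around the circle. A cheapest route passes nobody.
Hence no route does, and every route in use is cheapest.

For a single population, existence is classically obtained by
minimizing a potential~\cite{BMW}. For finite costs without a
potential, see for instance~\cite{BraessKoch, Dafermos, Schmeidler,
  Smith79}. A continuum of types is treated in~\cite{DPS}, by
regularization and passage to the limit. The known arguments closest to
ours use Nash's map~\cite{Nash} or Smith's route swapping
rule~\cite{Smith84}. We compare them with the present one in
\S~\ref{subsec:comparison}.

Several ingredients are borrowed. Applying Brouwer's theorem on a
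product of simplices goes back to~\cite{Nash}, and rescaling
$[0,+\infty]$ to $[0,1]$ is done in~\cite{CGM}. Outflows proportional
to a cost difference appear in~\cite{Smith84}. The observation that, at
rest, a best strategy has no outflow and hence no inflow is familiar
from the study of such dynamics, see~\cite{Sandholm}. A cyclic shift of
labels is a classical device for deducing Sperner's lemma from
Brouwer's theorem, see e.g.~\cite{Yoseloff}. Our contribution is the
map~\eqref{eq:F} and the resulting proof, which we have not found in
the literature.

Section~\ref{sec:setting} fixes the notation and states the theorem.
Section~\ref{sec:cases} illustrates its scope in two cases. The proof
is in Section~\ref{sec:proof} and can be read right after
Section~\ref{sec:setting}.

\section{Setting and Existence Theorem}
\label{sec:setting}

The network has roads $r_1,\ldots,r_N$. Population
$p\in\{1,\ldots,P\}$ has total mass $1$ and chooses among $n_p\geq 1$
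routes $\gamma^p_1,\ldots,\gamma^p_{n_p}$, each a string of distinct
consecutive roads. A \emph{state} $\theta$ gives the mass $\theta^p_i$
of population $p$ on the route $\gamma^p_i$, for all $p$ and $i$. The
states form the nonempty compact convex set
\begin{displaymath}
  S = S^{n_1}\times\cdots\times S^{n_P},
  \qquad\mbox{where}\qquad
  S^n=\Big\{x\in[0,1]^n \colon \sum_{i=1}^n x_i=1\Big\}.
\end{displaymath}

The cost of the road $r_h$ to population $p$ is a function
$\tau^p_h\colon[0,1]^P\to[0,+\infty]$ of the masses of the $P$
populations on that road. The interval $[0,+\infty]$ has its usual
topology, so that $t\mapsto e^{-t}$, with $e^{-\infty}=0$, is a
decreasing homeomorphism onto $[0,1]$. The cost of the route
$\gamma^p_i$ is
\begin{equation}
  \label{eq:T}
  T^p_i(\theta)
  =\sum_{h\colon r_h\in\gamma^p_i}
  \tau^p_h\big(\eta^1_h(\theta),\ldots,\eta^P_h(\theta)\big),
  \qquad\mbox{where}\qquad
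  \eta^q_h(\theta)=\sum_{j\colon r_h\in\gamma^q_j}\theta^q_j \,.
\end{equation}
The mean cost of population $p$ is
$T^p_M(\theta)=\sum_i\theta^p_i\,T^p_i(\theta)$, with the convention
$0\cdot\infty=0$. We call the route $\gamma^p_i$ \emph{used} if
$\theta^p_i>0$.

\begin{definition}[{\cite[Definitions~2.1 and~2.2]{CGM}}]
  \label{def:Nash}
  A state $\theta$ is a \emph{Nash equilibrium} if, for every
  population $p$, all used routes have the same cost and every unused
  route costs at least $T^p_M(\theta)$.
\end{definition}

\begin{theorem}
  \label{thm:main}
  Assume that every road cost
  $\tau^p_h\colon[0,1]^P\to[0,+\infty]$ is continuous. Then there is a
  state $\bar\theta\in S$ such that, for all $p$ and $i$,
  \begin{equation}
    \label{eq:W}
    \bar\theta^p_i>0
    \quad\implies\quad
    T^p_i(\bar\theta)=\min_j T^p_j(\bar\theta) \,.
  \end{equation}
  In particular, $\bar\theta$ is a Nash equilibrium.
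\end{theorem}

\noindent The case $P=2$ is~\cite[Theorem~2.7]{CGM}. The costs need not
be monotone, convex or finite, and nothing is required of the way in
which routes overlap.

\section{Specific Cases}
\label{sec:cases}

\subsection{A Road That Can Jam}
\label{subsec:jam}

Let one population choose among three parallel roads, with
\begin{displaymath}
  T_1(\theta)=\frac{\theta_1}{1-\theta_1}\,,\qquad
  T_2(\theta)=2\,,\qquad
  T_3(\theta)=1\,,
\end{displaymath}
where $T_1=+\infty$ at $\theta_1=1$. The state $(1/2,0,1/2)$ has costs
$(1,2,1)$ and is an equilibrium. If the last two roads are removed, the
only remaining state is an equilibrium with infinite cost. Thus the
minimum in~\eqref{eq:W} may be $+\infty$, and a proof has to allow for
this.

\subsection{Two Player Games as Networks}
\label{subsec:bimatrix}

Let $A$ and $B$ be $m\times n$ matrices with non-negative entries, and
take a road $r_{ij}$ for each pair $(i,j)$. Route $i$ of the first
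population runs through $r_{i1},\ldots,r_{in}$, and route $j$ of the
second through $r_{1j},\ldots,r_{mj}$. All the connections needed are
made by further roads of cost $0$. With $\tau^1_{ij}=A_{ij}\,\eta^2$
and $\tau^2_{ij}=B_{ij}\,\eta^1$ we get
\begin{displaymath}
  T^1_i(\theta)=(A\,\theta^2)_i\,,\qquad
  T^2_j(\theta)=(B^\intercal\theta^1)_j\,.
\end{displaymath}
So~\eqref{eq:W} describes the mixed equilibria of the game with cost
matrices $A$ and $B$. For related representations with finitely many
drivers, see~\cite{Milchtaich}.

Theorem~\ref{thm:main} therefore contains Nash's theorem for finite two
player games. From the latter, Kakutani's and Brouwer's theorems can be
recovered by an elementary argument~\cite{MT}. This explains why a tool
like Brouwer's theorem is to be expected in the proof.

\section{Proof and Further Remarks}
\label{sec:proof}

We use Brouwer's theorem in its standard form, see
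e.g.~\cite{Border}: \emph{a continuous map of a nonempty compact convex
  subset of $\mathbb{R}^d$ into itself has a fixed point.}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
  By~\eqref{eq:T}, each $u^p_i=e^{-T^p_i}$ is a continuous function
  from $S$ to $[0,1]$. With the lower index read modulo $n_p$, define
  \begin{equation}
    \label{eq:F}
    f^p_i(\theta)
    =\theta^p_i\,\Big(\max_j u^p_j(\theta)-u^p_i(\theta)\Big),
    \qquad
    F^p_i(\theta)=\theta^p_i-f^p_i(\theta)+f^p_{i-1}(\theta)\,.
  \end{equation}
  Since $0\leq f^p_i(\theta)\leq\theta^p_i$, we have
  $F^p_i(\theta)\geq0$. Summing over $i$, the terms in $f$ cancel, so
  $\sum_i F^p_i(\theta)=1$. Hence $F$ maps $S$ continuously into itself
  and has a fixed point $\bar\theta$.

  For each $p$, the equation $F(\bar\theta)=\bar\theta$ says that
  $f^p_1(\bar\theta)=\cdots=f^p_{n_p}(\bar\theta)$. One of these
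  numbers is $0$, namely any whose index maximizes $u^p_i(\bar\theta)$.
  So all of them are $0$, and this is~\eqref{eq:W}.

  By~\eqref{eq:W}, the used routes of population $p$ all cost
  $\min_j T^p_j(\bar\theta)$. This value is then $T^p_M(\bar\theta)$,
  and no route costs less, as Definition~\ref{def:Nash} requires.
\end{proof}

\begin{remark}
  \label{rem:converse}
  The fixed points of $F$ are exactly the Nash equilibria. Indeed, at a
  Nash equilibrium the common cost of the used routes is $T^p_M$ and no
  route costs less, so every $f^p_i$ vanishes.
\end{remark}

\begin{remark}
  \label{rem:worse}
  The map $F$ may send drivers to a worse route. In
  \S~\ref{subsec:jam}, the state $(3/5,0,2/5)$ has costs $(3/2,2,1)$,
  and $F$ moves drivers from the first route to the second. This does
  no harm, since only fixed points matter. It is also the source of the
  simplification: we never have to decide, continuously in $\theta$,
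  which better routes should receive the drivers who leave.
\end{remark}

\begin{remark}
  For $P=1$, the sets $\{f^1_i=0\}$ are closed, they cover the simplex,
  and the $i$-th contains the facet $\{\theta^1_i=0\}$. That such sets
  have a common point is a theorem of Alexandroff and
  Pasynkoff~\cite{AP}. The proof above does not use it.
\end{remark}

\subsection{Comparison with Earlier Proofs}
\label{subsec:comparison}

Once the costs are rescaled, several known methods also yield
Theorem~\ref{thm:main}. We list what each of them needs, omitting the
population index and writing $[x]_+=\max\{x,0\}$.

\begin{itemize}
\item The map in~\cite{CGM} moves $\theta$ by a small multiple of the
  deviation of the rescaled costs from their mean, cuts off the
  negative entries and normalizes. Four claims then show that the
  denominator does not vanish and that fixed points are equilibria.

\item Nash's map~\cite{Nash}, which is also the one in the recent
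  formalization~\cite{LyuLi}, is
  \begin{displaymath}
    \theta_i\mapsto\frac{\theta_i+g_i}{1+\sum_j g_j}\,,
    \qquad
    g_i=\Big[u_i-\sum_j\theta_j\,u_j\Big]_+ .
  \end{displaymath}
  At a fixed point, one averaging argument finds a used route with
  $g_i=0$. The normalization then forces $g=0$, and a second averaging
  argument gives~\eqref{eq:W}.

\item Smith's rule~\cite{Smith84}, written as a map, is
  \begin{displaymath}
    \theta_i\mapsto\theta_i+\lambda\sum_j
    \big(\theta_j\,[u_i-u_j]_+-\theta_i\,[u_j-u_i]_+\big).
  \end{displaymath}
  Its fixed points are identified about as quickly as ours. However, it
  uses a truncated transfer for every ordered pair of routes, and a
  step size $\lambda$ has to be chosen so that the simplex is
  preserved. The map~\eqref{eq:F} has one transfer per route, with no
  truncation and no parameter.

\item The variational inequality approach~\cite{Dafermos, Smith79}
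  takes a fixed point of $\theta\mapsto\Pi_S\big(\theta+u(\theta)\big)$,
  where $\Pi_S$ is the Euclidean projection onto $S$. It needs the
  continuity and the variational characterization of $\Pi_S$, and then
  the passage from the inequality to~\eqref{eq:W}.

\item The best reply argument, as in~\cite{Schmeidler}, is short, but
  it needs a fixed point theorem for set valued maps in place of
  Brouwer's, together with a check that the graph is closed.
\end{itemize}

\section{Conclusions}
\label{sec:conclusions}

Beyond Brouwer's theorem, existence rests on two facts: a stationary
flow around a circle is constant, and a cheapest route has no outflow.

The proof uses~\eqref{eq:T} only to know that each $T^p_i$ is
continuous from $S$ to $[0,+\infty]$. It therefore applies unchanged to
any route costs with this property. In particular, the cost of a road
may depend continuously on the traffic along other roads, such as the
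opposite lane, which is an extension suggested
in~\cite[Section~5]{CGM}.

The argument concerns existence only. We make no claim about
uniqueness, or about the convergence of the iterates of $F$.

\end{document}
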